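# A Sharp Gaussian Privacy Filter for Laplace Noise Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise reduction lets an analyst refine a private answer until it is accurate enough, and pay only for the last refinement. Rogers, Samorodnitsky, Wu and Ramdas built a privacy filter in which Brownian noise reduction and approximate zCDP mechanisms share one budget. They conjectured that Laplace noise reduction also composes through the sum of its squared realized privacy parameters. We prove this conjecture and find the optimal constant. A Laplace noise reduction stopped at privacy level $\epsilon$ can join their filter at a charge of $c_*\epsilon^2/2$, where $c_*=1.7089\ldots$, and no smaller constant is valid. When the other mechanisms satisfy Gaussian differential privacy, the same charge makes the whole interaction as private as a single Gaussian mechanism, at every point of the $(\epsilon,\delta)$ curve. The proof rests on a sharp comparison between stopped martingales and Gaussian variables.

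## 1 Introduction

An analyst often knows how accurate an answer must be without knowing how much noise it can tolerate. Noise reduction mechanisms [9, 11, 20] are designed for this situation. They release increasingly accurate estimates, correlated so that the sequence reveals no more than its last term. The privacy level reached depends on the outputs, so the guarantee is *ex-post*.

Privacy filters [7, 15, 21] enforce a fixed overall guarantee when privacy parameters are chosen adaptively. The main theorem of Rogers et al. [16, Theorem 6] is a filter for approximate zero-concentrated differential privacy (zCDP) that also admits Brownian noise reduction. For Laplace noise reduction, their results only allow the realized parameters to be added up. Their conclusion conjectures a bound in terms of the sum of squares.

We know of no later publication that gives such a bound. Ghazi et al. [8] and Räisä et al. [13] develop ex-post Rényi privacy and its composition, but the conversion from pure ex-post privacy in [8, Lemma 7] costs $\epsilon$ rather than order $\epsilon^2$. Räisä et al. also show that Brownian noise reduction is a sequence of Gaussian mechanisms. It is therefore covered by the filters for Gaussian differential privacy (GDP) of [10, 17]. The same step-by-step accounting fails for Laplace noise. Passing from level $\epsilon$ to level $\epsilon'$ can move the privacy loss by $\epsilon+\epsilon'$, however close the levels are. Pan [12] observed this effect for randomized response.

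Our contributions are as follows.

- We add Laplace noise reduction to the filter of [16], charging $c_*\epsilon^2/2$ for the realized level $\epsilon$ (Theorem 2(i)). The levels are limited only by the remaining budget.
- We strengthen the conclusion from $\rho$-zCDP to $\sqrt{2\rho}$-GDP, at the same charge, when the other mechanisms are GDP (Theorem 2(ii)). This is the exact worst-case privacy curve of the filter. Both parts cover every pure DP noise reduction mechanism if $\epsilon$ is replaced by $e^\epsilon-1$.
- We show that $c_*$ is optimal in both parts, already for one-dimensional Laplace noise (Theorem 3). In particular, the usual charge $\epsilon^2/2$ for an $\epsilon$-DP mechanism is invalid here.

The main technical step is Theorem 1. It says that a stopped martingale with predictable bounds, plus Gaussian noise representing the unspent budget, is dominated in convex order by one Gaussian variable. We apply it to the derivative of the privacy loss along a path between neighboring inputs.

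Several ingredients come from earlier work. The martingale argument follows Burkholder's method of majorizing functions [5]. The constant is of the kind that appears in first-passage problems for square-root boundaries [3]. The passage from a bound on derivatives to a Gaussian bound on probabilities follows the idea of Bobkov's shift inequalities [2]. Treating the unspent budget as a mechanism is central to the residue filters of Regehr et al. [14]. That paper and Tran et al. [19] show that natural filters for general privacy curves can fail. Taylor et al. [18] study filters that track the realized privacy loss itself, whereas ours uses only the stopping levels.

## 2 Preliminaries

Outcome spaces are standard Borel, and all selection rules are measurable. We write $x\sim x'$ for neighboring datasets. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z$ is a standard normal variable independent of everything else.

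For laws $P,Q$ with densities $p,q$, the *privacy loss* is $\mathcal L=\log(p/q)$. For $\gamma\ge0$, let

$$H_\gamma(P\|Q)=\sup_E\{P(E)-\gamma Q(E)\}=\mathbb E_P(1-\gamma e^{-\mathcal L})_+ .$$

A mechanism is $(\epsilon,\delta)$-DP if $H_{e^\epsilon}\le\delta$ for its output laws on any two neighbors. By Tonelli's theorem, for $\lambda>0$,

$$\mathbb E_Pe^{\lambda\mathcal L}=\lambda(\lambda+1)\int_0^\infty\gamma^{\lambda-1}H_\gamma(P\|Q)\,d\gamma. \tag{1}$$

Put $G(\gamma,\rho)=H_\gamma\big(N(\mu,1)\|N(0,1)\big)$, where $\mu=\sqrt{2\rho}$. Then $G(\gamma,\rho)\ge(1-\gamma)_+$, and for $\rho>0$,

$$G(e^\epsilon,\rho)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\,\Phi(-\epsilon/\mu-\mu/2).$$

For this Gaussian pair, both sides of (1) equal $e^{\lambda(\lambda+1)\rho}$.

**Definition 2.1 (zCDP and GDP [4, 6, 21]).** A pair $(P,Q)$ is *$\rho$-zCDP* if $\mathbb E_Pe^{\lambda\mathcal L}\le e^{\lambda(\lambda+1)\rho}$ for all $\lambda>0$. It is *$\sqrt{2\rho}$-GDP* if $H_\gamma(P\|Q)\le G(\gamma,\rho)$ for all $\gamma>0$. Each condition must also hold with $P$ and $Q$ exchanged.

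A mechanism has either property *$\delta$-approximately* if its laws on any two neighbors can be written as $(1-\delta)P'+\delta P''$ and $(1-\delta)Q'+\delta Q''$, where $(P',Q')$ has the property. For an adaptively chosen mechanism, the parameters and these four laws may depend measurably on earlier outcomes.

By (1), $\sqrt{2\rho}$-GDP implies $\rho$-zCDP.

**Lemma 2.1 (Bun and Steinke [4]).** *A $\delta$-approximate $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta'')},\ \delta+\delta'')$-DP for all $\delta''\in(0,1)$.*

## 3 Noise Reduction Mechanisms

Each mechanism in this section has iterates $Y^{(1)},\dots,Y^{(k)}$. A *stopping function* is a stopping time $T\in\{1,\dots,k\}$ for their natural filtration. The analyst sees $Y^{(1:T)}$.

**Definition 3.1 (Brownian noise reduction [20]).** Given $f:\mathcal X\to\mathbb R^d$ and times $t^{(1)}>\dots>t^{(k)}>0$, the iterates are $Y^{(j)}=f(x)+B(t^{(j)})$, where $B$ is a standard Brownian motion.

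**Definition 3.2 (Laplace noise reduction [9, 11]).** Given $f:\mathcal X\to\mathbb R^d$ and levels $0<\epsilon^{(1)}<\dots<\epsilon^{(k)}$, the iterates are $Y^{(j)}=f(x)+V^{(j)}$. Independently in each coordinate, $V^{(k)}\sim\mathrm{Lap}(1/\epsilon^{(k)})$ and $V^{(j)}=V^{(j+1)}+W^{(j)}$. The increments $W^{(j)}$ are independent of each other and of $V^{(k)}$. Each is $0$ with probability $(\epsilon^{(j)}/\epsilon^{(j+1)})^2$ and is otherwise drawn from $\mathrm{Lap}(1/\epsilon^{(j)})$.

Our upper bound uses only the following property of the Laplace construction.

**Definition 3.3 (Score bounds).** A mechanism has *score bounds* $b^{(1)}\le\dots\le b^{(k)}$ if the following holds for every $x\sim x'$. There are mutually equivalent laws $(P_\theta)_{0\le\theta\le1}$ for $Y^{(1:k)}$, where $P_0$ is the law under $x'$ and $P_1$ is the law under $x$. Writing $\Lambda_j(\theta)$ for the likelihood ratio of $Y^{(1:j)}$ under $P_\theta$ against $P_0$, the function $\log\Lambda_j$ is $b^{(j)}$-Lipschitz in $\theta$ and is almost surely differentiable at each fixed $\theta\in(0,1)$.

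**Lemma 3.1.** *(a) Laplace noise reduction for a statistic of $\ell_1$-sensitivity at most $1$ has score bounds $\epsilon^{(j)}$.*

*(b) Let $\epsilon^{(1)}\le\dots\le\epsilon^{(k)}$. Any mechanism for which $Y^{(1:j)}$ is $\epsilon^{(j)}$-DP for every $j$ has score bounds $e^{\epsilon^{(j)}}-1$.*

*Proof.* For (a), define $P_\theta$ by centering the iterates at $f_\theta=(1-\theta)f(x')+\theta f(x)$. The iterates before $Y^{(j)}$ are obtained from it by adding independent increments whose law does not involve $\theta$. Hence

$$\log\Lambda_j(\theta)=\epsilon^{(j)}\big(\|Y^{(j)}-f_0\|_1-\|Y^{(j)}-f_\theta\|_1\big).$$

This is $\epsilon^{(j)}$-Lipschitz. It is differentiable at $\theta$ unless a coordinate of $Y^{(j)}-f_\theta$ vanishes, which has probability zero.

For (b), take $P_\theta=(1-\theta)P_0+\theta P_1$ and write $\Lambda=\Lambda_j(1)$. Then

$$|\partial_\theta\log\Lambda_j(\theta)|=\frac{|\Lambda-1|}{1-\theta+\theta\Lambda}\le\max(\Lambda,1/\Lambda)-1\le e^{\epsilon^{(j)}}-1.\qquad\square$$

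Part (b) covers gradual randomized response [12] and the pure DP instances of lossless multiple release [1], with levels taken in increasing order.

## 4 Composition of Laplace Noise Reduction Mechanisms

We first define the constant. Let

$$\psi(x)=\int_0^\infty t^{-3/2}\big(1-e^{xt-t^2/2}\big)\,dt=-2^{-5/4}\sum_{n\ge0}\Gamma\!\left(\frac n2-\frac14\right)\frac{(\sqrt2\,x)^n}{n!}.$$

This function is strictly decreasing, is positive at $0$, and tends to $-\infty$ as $x\to\infty$. Let $z$ be its unique zero, and set

$$c_*=1/z^2 .$$

Numerically, $z=0.76495\ldots$ and $c_*=1.7089\ldots$. The proofs use only $0<z<0.77$. To check the upper bound, note that at $x=0.77$ the terms $n\le4$ of the sum total more than $0.02$, and all later terms are positive. In particular,

$$z<m:=\sqrt{2/\pi}.$$

### 4.1 Gaussian Comparison for Stopped Martingales

Let $\mathcal D\xi=\xi''-x\xi'$ be the Ornstein–Uhlenbeck operator. The variable in the next lemma follows the quasi-stationary law of the corresponding process killed at $z$.

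**Lemma 4.1.** *There is a random variable $X\le z$, with all moments finite, such that*

$$\mathbb E[2\mathcal D\xi(X)+\xi(X)]=\xi(z) \tag{2}$$

*for every smooth $\xi$ with bounded first and second derivatives. Moreover, $\mathbb EX=-z$, and $\mathbb E(X-a)_+\ge(z-a)^3/12$ for $0\le a\le z$.*

*Proof.* We have $\mathcal De^{xt-t^2/2}=-t\,\partial_te^{xt-t^2/2}$, so integration by parts in $t$ gives $\mathcal D\psi=-\psi/2$. Consequently,

$$\big(\varphi\,(\psi\xi'-\xi\psi')\big)'=\varphi\,\psi\,(\mathcal D\xi+\xi/2). \tag{3}$$

On $(-\infty,z]$, define

$$\nu(x)=\frac{\psi(x)\varphi(x)}{-2\psi'(z)\varphi(z)}\ge0.$$

The derivative $\psi'$ is bounded on this half-line, so $\psi$ grows at most linearly there. Integrating (3) over it gives $\int(2\mathcal D\xi+\xi)\nu=\xi(z)$. The choice $\xi=1$ shows that $\nu$ is a probability density, and we let $X\sim\nu$. The choice $\xi(x)=x$ gives $\mathbb EX=-z$.

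For $0\le a\le z$, integrate (3) over $[a,z]$ with $\xi(x)=x-a$. This yields

$$\nu(a)=\frac{z-a}2+\int_a^z\frac{x+a}2\,\nu(x)\,dx\ge\frac{z-a}2 .$$

Therefore $\mathbb E(X-a)_+\ge\frac12\int_a^z(x-a)(z-x)\,dx=(z-a)^3/12$. $\square$

Fix $a\ge0$. For $0\le r\le1$, put $\sigma=\sqrt{1-r^2}$ and

$$\xi_r(x)=\mathbb E(rx+\sigma Z-a)_+,\qquad g_\pm(r)=\xi_r(\pm z),\qquad h(r)=\mathbb E\,\xi_r(X).$$

The functions $g_\pm$ and $h$ are continuous on $[0,1]$ and smooth on $[0,1)$. All three equal $\mathbb E(Z-a)_+$ at $0$. Call a function *concave-convex* if it is concave on an initial interval and convex on the rest of its domain. Either piece may be empty.

**Lemma 4.2.** *The functions $g_\pm$ are concave-convex, and*

$$h\ge g_-,\qquad h-2rh'=g_+,\qquad h'(0)=g_-'(0)=-z\Phi(-a). \tag{4}$$

*The derivative $h'$ extends continuously to $1$. There is $r_0\in(0,1]$ such that $h$ is convex on $[0,r_0]$ and concave on $[r_0,1]$.*

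*Proof.* With $d=(rx-a)/\sigma$, direct differentiation gives

$$\partial_r\xi_r=x\Phi(d)-\frac r\sigma\varphi(d),\qquad \mathcal D\xi_r=-r\,\partial_r\xi_r,\qquad \partial_r^2\xi_r=\frac{\varphi(d)}{\sigma^5}\big[(x-ar)^2-1+r^2\big].$$

For $x=\pm z$, the bracket is a convex quadratic in $r$ that is negative at $0$. Hence $g_\pm$ are concave-convex.

Jensen's inequality and $\mathbb EX=-z$ give $h\ge g_-$. Applying (2) to $\xi_r$ gives $h-2rh'=g_+$, which also extends $h'$ continuously to $1$. Differentiating this identity once and twice gives

$$g_+'+h'=-2rh'',\qquad (r^{3/2}h'')'=-\tfrac12r^{1/2}g_+''. \tag{5}$$

The first equation gives $h'(0)=-g_+'(0)=-z\Phi(-a)=g_-'(0)$. By the second, $r^{3/2}h''$ starts at zero, increases, and then possibly decreases. This gives $r_0$. $\square$

The next estimate handles levels that use most of the available budget.

**Lemma 4.3.** *For $0<r<1$, we have $h(r)\ge(z-a)_+(1-r)/2$.*

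*Proof.* We may assume that $\eta=z-a>0$. Put $q(t)=g_+(t)-\eta(1+t)/2$. By (4), the derivative of $r^{-1/2}\big(h(r)-\eta(1-r)/2\big)$ is $-\frac12r^{-3/2}q(r)$. Hence

$$\frac{h(r)-\eta(1-r)/2}{\sqrt r}=h(1)+\frac12\int_r^1t^{-3/2}q(t)\,dt. \tag{6}$$

Lemma 4.1 gives $h(1)\ge\eta^3/12$. It remains to bound the integral from below.

For $0<p\le1/2$, let $s=\Phi^{-1}(1-p)$. The square $[-s,s]^2$ contains the disc of radius $s$. Comparing their Gaussian measures gives $4p(1-p)\le e^{-s^2/2}$, that is, $\varphi(s)\ge2mp(1-p)$.

Write $\tau=1-t$ and $\sigma=\sqrt{1-t^2}$, so that $g_+(t)=\mathbb E(\eta-z\tau+\sigma Z)_+$. Integrating over the event $\{Z>-s\}$ shows that $g_+(t)\ge(1-p)(\eta-z\tau)+\sigma\varphi(s)$. Therefore

$$q(t)\ge(1-p)(2m\sigma p-z\tau)-\eta(p-\tau/2). \tag{7}$$

First take $p=1/2$. If $\tau\ge\eta^2/m^2$, then, using $z<m$,

$$2q(t)\ge m\sigma-z\tau-\eta t\ge m\sqrt\tau\,\big(\sqrt{1+t}-\sqrt{1-t}-t\big)\ge0.$$

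So $q$ can be negative only on an interval of length at most $\eta^2/m^2$.

Next take $p=z\tau/(2m\sigma)$, which is at most $1/2$. The first term in (7) vanishes, leaving

$$q(t)\ge-\frac{\eta\tau}{2\sigma}\Big(\frac zm-\sigma\Big)\ge-\frac{z\eta}{2m}\cdot\frac{\tau(1-\sigma)}\sigma .$$

By $1+\sigma\ge2\sqrt\sigma$ and the arithmetic–geometric mean inequality for $t,t,1-t$,

$$t^{-3/2}\,\frac{\tau(1-\sigma)}\sigma=\frac{\sqrt t\,\tau}{\sigma(1+\sigma)}\le\frac12\left(\frac{t^2(1-t)}{(1+t)^3}\right)^{1/4}\le\frac1{2\cdot27^{1/4}}.$$

Thus the right side of (6) is at least

$$\eta^3\left(\frac1{12}-\frac z{8\cdot27^{1/4}m^3}\right).$$

This is positive, because $12z<9.24$ and $8\cdot27^{1/4}m^3>9.26$. $\square$

**Theorem 1.** *Let $(M_j)_{0\le j\le k}$ be a martingale with $M_0=0$. Let $0=b_0\le b_1\le\dots\le b_k$ be predictable, with $|M_j|\le b_j$ and $c_*b_k^2\le\mu^2$ for a constant $\mu>0$. Then for every stopping time $T\le k$ and every real $a$,*

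$$\mathbb E\Big(M_T+\sqrt{\mu^2-c_*b_T^2}\;Z-\mu a\Big)_+\le\mu\,\mathbb E(Z-a)_+ .$$

*Equivalently, $M_T+\sqrt{\mu^2-c_*b_T^2}\,Z$ is dominated by $\mu Z$ in convex order.*

*Proof.* Both variables have mean zero, and $(w-a)_+=(w-a)+(a-w)_+$. The case $a<0$ therefore follows from the case $a>0$ applied to $-M$. Fix $a\ge0$.

We will construct a bounded function $F(r,y)$ on $[0,1]\times[-1,1]$, affine in $y$, with three properties:

1. $F(0,0)=\mathbb E(Z-a)_+$.
2. $F(r',y)\le F(r,y)$ whenever $r'\ge r\ge|y|$.
3. $F(r,\pm r)\ge g_\pm(r)$ for all $r$.

To see that these suffice, set $r_j=b_j/(z\mu)$ and $y_j=M_j/(z\mu)$, so that $|y_j|\le r_j\le1$. Since $r_j$ is predictable and $F$ is affine in $y$, property 2 gives

$$\mathbb E[F(r_j,y_j)\mid\mathcal F_{j-1}]=F(r_j,y_{j-1})\le F(r_{j-1},y_{j-1}).$$

By property 3 and convexity, $F(r,y)\ge\mathbb E(zy+\sqrt{1-r^2}\,Z-a)_+$ whenever $|y|\le r$. Optional stopping and property 1 then give the theorem.

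*Construction.* Consider the lines

$$\ell_r(y)=h(r)-h'(r)(y+r).$$

By (4), $\ell_r(-r)=h(r)\ge g_-(r)$ and $\ell_r(r)=g_+(r)$. Also, $\partial_r\ell_r(y)=-h''(r)(y+r)$.

Let $u(r)=\ell_r(-1)=h(r)+(1-r)h'(r)$, and let $r_*$ be the first point of $[0,1]$ at which $u\ge0$. We have $u(1)=h(1)\ge0$, and $u$ is nonincreasing on $[r_0,1]$. So $r_*$ exists and $r_*\le r_0$. Define

$$F(r,y)=\ell_{\min(r,r_*)}(y).$$

Property 1 is immediate. Property 2 holds because $h$ is convex on $[0,r_*]$. Property 3 holds for $r\le r_*$. It remains to prove it on $[r_*,1]$ when $r_*<1$.

We use the following observation. If a concave-convex function on $[r_*,1]$ is nonpositive at both ends and has nonpositive derivative at $r_*$, then it is nonpositive throughout.

The function $g_+(r)-\ell_{r_*}(r)$ is concave-convex and vanishes at $r_*$. By (5), its derivative there is $-2r_*h''(r_*)\le0$. So the inequality for $g_+$ follows once we know that

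$$\ell_{r_*}(1)\ge g_+(1)=(z-a)_+. \tag{8}$$

We prove (8) and the inequality for $g_-$ in two cases.

*Case $r_*=0$.* Here $\ell_0(1)=\mathbb E(Z-a)_++z\Phi(-a)\ge0$, and

$$\ell_0(1)-(z-a)=\varphi(a)+(a-z)\Phi(a).$$

The right side equals $(m-z)/2>0$ at $a=0$, and its derivative $\Phi(a)-z\varphi(a)$ is positive for $a\ge0$. This proves (8).

By (4), the function $g_-(r)-\ell_0(-r)$ vanishes at $0$ together with its derivative. Its value at $1$ is $-u(0)\le0$. The observation shows that it is nonpositive.

*Case $0<r_*<1$.* Now $u(r_*)=0$, so

$$\ell_{r_*}(y)=\frac{h(r_*)}{1-r_*}\,(1+y),$$

and (8) is Lemma 4.3.

Let $u_-(r)=g_-(r)+(1-r)g_-'(r)$. Then $u_-(0)=u(0)<0$, and $u_-(r)\to0$ as $r\to1$. Since $u_-'=(1-r)g_-''$, this function first decreases and then increases. Hence $u_-\le0$, which says that $g_-(r)/(1-r)$ is nonincreasing. For $r\ge r_*$ we conclude that

$$g_-(r)\le\frac{g_-(r_*)}{1-r_*}(1-r)\le\frac{h(r_*)}{1-r_*}(1-r)=\ell_{r_*}(-r).\qquad\square$$

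### 4.2 Privacy Filters with Laplace Noise Reduction Mechanisms

We first treat a single round. Inequality (9) below compares two uses of a budget $R$. One runs a noise reduction and spends what remains on a Gaussian mechanism. The other spends all of $R$ on a Gaussian mechanism.

**Lemma 4.4.** *Let a mechanism have score bounds $b^{(1)}\le\dots\le b^{(k)}$ and stopping function $T$. Fix $x\sim x'$, let $\mathcal L$ be the privacy loss of $Y^{(1:T)}$, and put $C=c_*(b^{(T)})^2/2$. For all $\gamma,\lambda>0$ and all positive $R\ge c_*(b^{(k)})^2/2$, under input $x$,*

$$\mathbb E\,G(\gamma e^{-\mathcal L},R-C)\le G(\gamma,R), \tag{9}$$

$$\mathbb E\exp\big(\lambda\mathcal L-\lambda(\lambda+1)C\big)\le1. \tag{10}$$

*Proof.* Take $P_\theta$ and $\Lambda_j$ from Definition 3.3, with $\Lambda_0=1$. Fix $\theta\in(0,1)$ and let $S_j=\partial_\theta\log\Lambda_j(\theta)$, so that $|S_j|\le b^{(j)}$. For small $s\ne0$, the process $\big(\Lambda_j(\theta+s)/\Lambda_j(\theta)-1\big)/s$ is a $P_\theta$-martingale starting at zero. These processes are uniformly bounded and converge almost surely to $(S_j)$ as $s\to0$. Hence $(S_j)$ is a $P_\theta$-martingale.

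Let $\mu=\sqrt{2R}$ and $v=\sqrt{2(R-C)}$. Let $\bar P_\theta$ be the law of $(Y^{(1:T)},W)$, where the iterates follow $P_\theta$ and, conditionally on them, $W\sim N(\theta v,1)$. Its density against $\bar P_0$ is

$$\Lambda_T(\theta)\exp(\theta vW-\theta^2v^2/2).$$

This is Lipschitz in $\theta$, with a constant bounded by a multiple of the integrable variable $(1+|W|)e^{\mu|W|}$.

Fix an event $E$ and put $p(\theta)=\bar P_\theta(E)$. By dominated convergence, $p$ is continuous on $[0,1]$ and differentiable on $(0,1)$, with

$$p'(\theta)=\mathbb E_\theta\big[\mathbf 1_E\,(S_T+vZ)\big].$$

Here $Z=W-\theta v$ is standard normal and independent of the iterates. By Theorem 1, for every real $a$,

$$p'(\theta)\le\mathbb E_\theta(S_T+vZ-\mu a)_++\mu a\,p(\theta)\le\mu\big(\varphi(a)-a\Phi(-a)+a\,p(\theta)\big).$$

Suppose that $0<p(0)<1$. By equivalence of the laws, $0<p(\theta)<1$ for all $\theta$. Choosing $a=-\Phi^{-1}(p(\theta))$ gives $\frac d{d\theta}\Phi^{-1}(p(\theta))\le\mu$, so

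$$\bar P_1(E)\le\Phi\big(\Phi^{-1}(\bar P_0(E))+\mu\big).$$

This also holds when $p(0)\in\{0,1\}$, again by equivalence.

The right side is the $N(\mu,1)$-measure of the upper half-line whose $N(0,1)$-measure is $\bar P_0(E)$. Therefore $H_\gamma(\bar P_1\|\bar P_0)\le G(\gamma,R)$. Conditioning on $Y^{(1:T)}$ identifies $H_\gamma(\bar P_1\|\bar P_0)$ with the left side of (9).

Finally, integrate (9) against $\lambda(\lambda+1)\gamma^{\lambda-1}d\gamma$. By (1), this gives $\mathbb E\,e^{\lambda\mathcal L+\lambda(\lambda+1)(R-C)}\le e^{\lambda(\lambda+1)R}$, which is (10). $\square$

We now describe the filter. Fix $\rho>0$ and $\delta\in[0,1)$. In round $n$, the analyst either halts or selects one of the mechanisms below. The mechanism, its parameters and its stopping function may all depend on earlier outcomes.

| Type | Mechanism | Charge $C_n$ |
|---|---|---|
| (a) | $\delta_n$-approximate $\rho_n$-zCDP | $\rho_n$ |
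| (b) | Brownian noise reduction, $\ell_2$-sensitivity at most $1$ | $1/(2t_n^{(T_n)})$ |
| (c) | Laplace noise reduction, $\ell_1$-sensitivity at most $1$ | $c_*(\epsilon_n^{(T_n)})^2/2$ |
| (d) | Any mechanism with score bounds $b_n^{(j)}$ | $c_*(b_n^{(T_n)})^2/2$ |

Set $\delta_n=0$ for types (b)–(d), and let $R_n=\rho-\sum_{i\le n}C_i$. The filter admits round $n$ if its largest possible charge is at most $R_{n-1}$ and $\sum_{i\le n}\delta_i\le\delta$. Otherwise the interaction ends. Only the realized charge is deducted. With types (a) and (b) alone, this is the rule of [16].

**Theorem 2.** *For every analyst, the transcript of this interaction has the following guarantees.*

*(i) It is $\delta$-approximate $\rho$-zCDP. Hence it is $(\rho+2\sqrt{\rho\log(1/\delta'')},\ \delta+\delta'')$-DP for every $\delta''\in(0,1)$.*

*(ii) If each mechanism of type (a) is $\delta_n$-approximate $\sqrt{2\rho_n}$-GDP, then the transcript is $\delta$-approximate $\sqrt{2\rho}$-GDP. Hence it is $(\epsilon,\ \delta+G(e^\epsilon,\rho))$-DP for every $\epsilon\ge0$.*

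*Proof.* By Lemma 3.1, type (c) is a special case of type (d).

Following [13], we split a round of type (b) into rounds of type (a). Put $\kappa=t^{(j)}/t^{(j-1)}$, with $t^{(0)}=\infty$ and $Y^{(0)}=0$. Given the earlier iterates, $Y^{(j)}$ is Gaussian with mean $(1-\kappa)f(x)+\kappa Y^{(j-1)}$ and covariance $t^{(j)}(1-\kappa)I$. This step is $\sqrt{2\rho'}$-GDP for $\rho'=1/(2t^{(j)})-1/(2t^{(j-1)})$, and these charges telescope. So we may assume that only types (a) and (d) occur.

Fix $x\sim x'$. Include the analyst's random coins at the start of the transcript, and pad it with null outputs after it ends. Let $P,Q$ be its laws. Define $P',Q'$ by running the same interaction with the components $P_n',Q_n'$ of Definition 2.1 in each round of type (a).

On every history, $\prod_n(1-\delta_n)\ge1-\delta$. Thus $P\ge(1-\delta)P'$ and $Q\ge(1-\delta)Q'$ on events that depend on finitely many rounds. The monotone class theorem extends this to all events. It therefore suffices to prove the claimed properties for the pair $(P',Q')$.

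Let $\mathcal L_{1:n}$ be the privacy loss of this pair through round $n$. It is the sum of the conditional losses of those rounds. The same monotone class argument shows that $H_\gamma(P'\|Q')$ is the increasing limit of $H_\gamma(P'_{1:n}\|Q'_{1:n})$. By (1), it is then enough to prove both bounds for each finite $n$.

For (i), inequality (10) holds conditionally in every round. It holds by definition for type (a), and by Lemma 4.4 for type (d). Hence

$$\exp\Big(\lambda\mathcal L_{1:n}-\lambda(\lambda+1)\sum_{i\le n}C_i\Big)$$

is a $P'$-supermartingale starting at $1$. The charges sum to at most $\rho$, so $\mathbb E_{P'}e^{\lambda\mathcal L_{1:n}}\le e^{\lambda(\lambda+1)\rho}$.

For (ii), we claim that (9) holds conditionally in every round, with $R=R_{n-1}$. For type (d), this is Lemma 4.4 together with the admission rule. For type (a), the left side of (9) is $H_\gamma$ for the product of $(P_n',Q_n')$ with a Gaussian pair of parameter $R-\rho_n$. Condition on the Gaussian coordinate and apply the GDP assumption. This bounds the left side by $H_\gamma$ for a product of Gaussian pairs with parameters $\rho_n$ and $R-\rho_n$, which is $G(\gamma,R)$.

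It follows that $G(\gamma e^{-\mathcal L_{1:n}},R_n)$ is a $P'$-supermartingale. Therefore

$$H_\gamma(P'_{1:n}\|Q'_{1:n})=\mathbb E_{P'}(1-\gamma e^{-\mathcal L_{1:n}})_+\le\mathbb E_{P'}G(\gamma e^{-\mathcal L_{1:n}},R_n)\le G(\gamma,\rho).$$

Both arguments apply with $P'$ and $Q'$ exchanged. The DP statements follow from Lemma 2.1 and from $H_\gamma(P\|Q)\le\delta+H_\gamma(P'\|Q')$. $\square$

**Remark 1.** When $\delta=0$, the curve in (ii) is attained by one Gaussian query that uses the whole budget. The statement in [16] has an additional factor $2$ under the square root in (i). Their argument does not need that factor, and we do not count its removal as a contribution.

**Remark 2.** For part (i), a Laplace statistic need only have $\ell_2$-sensitivity at most $1$. Fix neighbors and let $\Delta=f(x)-f(x')$. For this pair, coordinate $i$ has score bounds $|\Delta_i|\epsilon^{(j)}$. Let $\mathcal L_i^{(j)}$ be its privacy loss through iterate $j$. By (10), the process

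$$\exp\big(\lambda\mathcal L_i^{(j)}-\lambda(\lambda+1)c_*\Delta_i^2(\epsilon^{(j)})^2/2\big),\qquad 1\le j\le k,$$

has mean at most $1$ at every stopping time of that coordinate. Its Snell envelope is therefore a dominating supermartingale with initial mean at most $1$. The coordinates are independent, so the product of these envelopes is a supermartingale for the joint filtration. Optional stopping and $\|\Delta\|_2\le1$ give (10) for the vector mechanism, which is all that part (i) uses.

### 4.3 Optimality of the Constant

**Theorem 3.** *Fix $\rho>0$. Allow only one-dimensional Laplace noise reductions of sensitivity $1$, and run the filter with charge $(\epsilon_n^{(T_n)})^2/2$. Let $\epsilon_\rho(\delta)$ be the least $\epsilon$ for which every such interaction is $(\epsilon,\delta)$-DP. Then*

$$\lim_{\delta\downarrow0}\frac{\epsilon_\rho(\delta)}{2\sqrt{\rho\log(1/\delta)}}=\sqrt{c_*}.$$

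*Consequently, neither part of Theorem 2 holds with a smaller constant in place of $c_*$.*

*Proof.* Theorem 2(i), with budget $c_*\rho$, gives the upper bound. For the lower bound, fix $0<c<c_*$ and take $f(x)=0$ and $f(x')=1$. Probabilities refer to input $x$.

*One round.* Use a geometric grid $s=s_1<\dots<s_k=S$ with $s_j/s_{j+1}=r$. Stop at the first nonpositive iterate, or at $k$ if there is none. Let $U=s_T$ if $V^{(T)}\le0$, and $U=-s_T$ otherwise. Let $C=s_T^2/2$. The privacy loss $s_T(|V^{(T)}-1|-|V^{(T)}|)$ is at least $U$.

The iterates form a Markov chain. For $v>0$, Bayes' rule gives

$$\Pr[V^{(j+1)}\le0\mid V^{(j)}=v]=(1-r^2)\int_{-\infty}^0\frac{s_{j+1}}2e^{(s_j+s_{j+1})y}\,dy=\frac{1-r}2 .$$

So the first $j$ iterates are all positive with probability $\frac12\big(\frac{1+r}2\big)^{j-1}$. As the grid is refined with $s_j\to t$, this tends to $\frac12\sqrt{s/t}$.

Put $g(t)=e^{t-ct^2/2}$, and discard the outcome in which all iterates are positive. Letting $k\to\infty$ and then $S\to\infty$, the resulting lower bound on $\mathbb Ee^{U-cC}$ tends to

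$$\frac{g(s)}2+\frac{\sqrt s}4\int_s^\infty\frac{g(t)}{t^{3/2}}\,dt=1+\frac{g(s)-1}2+\frac{\sqrt s}4\int_s^\infty\frac{g(t)-1}{t^{3/2}}\,dt.$$

As $s\downarrow0$, the last integral tends to $-c^{1/4}\psi(1/\sqrt c)$. This is positive because $1/\sqrt c>z$. Also $g(s)\ge1$ for small $s$. We can therefore fix a finite grid with $\mathbb Ee^{U-cC}>1$.

*Many rounds.* Tilt the finitely supported law of $(U,C)$ by the density $D=e^{U-cC}/\mathbb Ee^{U-cC}$. Let $\bar U$, $\bar C$ and $K$ be the tilted means of $U$, $C$ and $\log D$. Then

$$0\le K<\bar U-c\bar C\le\frac{\bar U^2}{4c\bar C}.$$

Choose $0<u<\bar U$, $v>\bar C$ and $w>K$ with $u^2\ge4cvw$. For $n$ independent copies, consider the event

$$E_n=\Big\{\sum_iU_i\ge nu,\quad\sum_iC_i+S^2/2\le nv,\quad\sum_i\log D_i\le nw\Big\}.$$

Its tilted probability tends to $1$ by the law of large numbers. Hence $\Pr[E_n]\ge e^{-nw}/2$ for large $n$.

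The analyst requests $n$ such rounds with all levels multiplied by $\beta=\sqrt{\rho/(nv)}$. This divides the noise by $\beta$ and leaves its signs unchanged. Round $i$ then has charge $\beta^2C_i$ and privacy loss at least $\beta U_i$. On $E_n$, the filter admits all $n$ rounds, and the total loss is at least

$$\beta nu\ge2\sqrt{c\rho nw}.$$

Applying $(\epsilon,\delta)$-DP to the event $\{\mathcal L\ge\epsilon+1\}$ shows that its probability is at most $\delta/(1-e^{-1})<2\delta$. Take $n=\lfloor w^{-1}\log(1/(4\delta))\rfloor$, so that $\Pr[E_n]\ge2\delta$ for small $\delta$. Then

$$\epsilon_\rho(\delta)\ge2\sqrt{c\rho nw}-1=(1-o(1))\,2\sqrt{c\rho\log(1/\delta)}.$$

Letting $c\uparrow c_*$ proves the limit.

If either part of Theorem 2 held with some $c<c_*$, these interactions would be $c\rho$-zCDP. Lemma 2.1 would then bound the limit by $\sqrt c$, a contradiction. $\square$

## 5 Application: Bounding Relative Error

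The motivating task in [16] is to release many counts, each within a given relative error. Large counts tolerate more noise, so their noise reductions stop at small levels.

Suppose that the overall guarantee is $(1,10^{-6})$-DP and that each count happens to stop at level $10^{-3}$. Adding the realized levels permits $1{,}000$ counts. In Theorem 2(ii) we may take $\sqrt{2\rho}=0.236$, since then $G(e,\rho)<10^{-6}$. This permits more than $32{,}000$ counts, without knowing the stopping levels in advance.

The doubling method [11, 16] instead makes independent attempts and doubles $\epsilon^2$ each time. With Laplace noise and the usual zCDP charge, $j$ attempts ending at level $\epsilon$ cost $(2-2^{1-j})\epsilon^2/2$. This exceeds our charge whenever $j\ge3$, even before counting the overshoot caused by the coarse grid.

In GDP terms, adaptive stopping costs little. A single Laplace release at a fixed level $\epsilon$ has total variation distance $1-e^{-\epsilon/2}$, while $\mu$-GDP allows at most $2\Phi(\mu/2)-1$. That release therefore already requires $\mu^2\ge(\pi/2-o(1))\epsilon^2$ as $\epsilon\to0$. The constant $c_*$ is less than $9\%$ larger than $\pi/2$.

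## 6 Conclusion

Laplace noise reduction composes through the sum of its squared realized levels. The optimal constant is $c_*$, and it is the same for zCDP as for the stronger guarantee of GDP.

Three questions remain open for the GDP filter. The first is whether $e^\epsilon-1$ can be replaced by $\epsilon$ in the charge for general pure DP noise reduction. The second is whether $\ell_2$-sensitivity suffices for vector Laplace noise, as it does for zCDP. The third is the optimal constant when several Laplace noise reductions are interleaved, since here, as in [16], each finishes before the next begins.
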